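# Optimal Probability Estimation by Two-Point Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Acharya, Jafarpour, Orlitsky, and Suresh that combined probabilities can be estimated in linear time to KL divergence $\widetilde{\mathcal O}(n^{-1/2})$, uniformly over all distributions. The proof uses a new estimator that interpolates between two observed counts, and the only concentration inequality it needs is the Chernoff bound.

**Keywords:** Good-Turing estimators, combined probability, convergence rates, interpolation

## 1. Introduction

A sample from a large alphabet may reveal little about individual probabilities, yet much about their sums.

Let $M_\mu$ be the total probability of the symbols seen exactly $\mu$ times in $n$ independent draws from a discrete distribution. The main theorem of Acharya et al. (2013) provides a linear-time estimator of $M^n=(M_0,\ldots,M_n)$ with KL divergence $\widetilde{\mathcal O}(n^{-1/2})$ and $\ell_1$ error $\widetilde{\mathcal O}(n^{-1/4})$. These bounds hold with probability $\ge 1-1/n$ for every distribution. Their estimator switches among three rules, one of which is a ratio of two high-order kernel estimates. In this paper, we:

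1. Obtain the same guarantee from a single formula, a weighted average of the numbers of symbols seen $\mu$ and $\mu+r$ times, for a suitable step $r$.

2. Prove it using the first-order expansion of a product and the Chernoff bound.

3. Add a separate short proof of the matching lower bound, without logarithmic factors.

Section 2 reviews the problem and states the results. Section 3 defines the estimator and derives the upper bound from three short lemmas. The Appendix proves these lemmas and the lower bound in full.

## 2. Probability estimation

### 2.1. Background

Let $p$ be a distribution over a finite or countable set $\mathcal X$, sampled independently $n\ge2$ times. The *multiplicity* $\mu_x$ is the number of occurrences of $x$, and $\mathbb 1_x^\mu$ indicates that $\mu_x=\mu$. The *combined probability* of multiplicity $\mu$ is

$$M_\mu\overset{\text{def}}{=}\sum_x p_x\mathbb 1_x^\mu .$$

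For $\mu\ge1$, let $\Phi_\mu\overset{\text{def}}{=}\sum_x\mathbb 1_x^\mu$, so that $\sum_\mu\mu\Phi_\mu=n$. The number of unseen symbols is never used, and we adopt the convention $\Phi_0\overset{\text{def}}{=}1$.

An *estimator* maps the sample to a distribution $\widehat M^n$ over $\{0,\ldots,n\}$. It is *label-invariant* if renaming the symbols does not affect it. We measure its error by $D(M^n\|\widehat M^n)=\sum_\mu M_\mu\log(M_\mu/\widehat M_\mu)$ and by $\ell_1$ distance. The two are related by Pinsker's inequality, $\|M^n-\widehat M^n\|_1^2\le2D(M^n\|\widehat M^n)$.

Logarithms are natural. The constants in $\mathcal O$, $\Omega$, and $\Theta$ are absolute and have not been optimized. A tilde also hides powers of $\log n$.

### 2.2. Previous results

The empirical estimator and the Good-Turing estimator (Good, 1953) are

$$E_\mu=\frac{\mu}{n}\Phi_\mu\qquad\text{and}\qquad G_\mu=\frac{\mu+1}{n}\Phi_{\mu+1}.$$

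McAllester and Schapire (2000) proved uniform error bounds for $G_\mu$, and Drukh and Mansour (2004) improved them by switching between $G_\mu$ and $E_\mu$.

Acharya et al. (2013) found that such switching is limited to $\ell_1$ error about $n^{-1/6}$. To reach $n^{-1/4}$ (their Theorem 2), they first analyzed an estimator that is told the ratio $\mathbb E[\Phi_{\mu+1}]/\mathbb E[\Phi_\mu]$. They then estimated this ratio using signed kernels with fourth-order bias, tracking a cancellation between numerator and denominator. They also sketched a matching lower bound for label-invariant estimators (their Theorem 3).

Orlitsky and Suresh (2015) applied the upper bound to competitive distribution estimation, and noted that its proof also gives $\widetilde{\mathcal O}(k/n)$ over $k$ symbols. Hao and Orlitsky (2019) obtained finer distribution-dependent bounds in near-linear time. Han et al. (2025) analyzed nonparametric maximum likelihood against a weaker benchmark, the permutation-invariant oracle.

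Closest in form to the estimator below is that of Yi and You (2026). They write Good-Turing as the empirical estimator plus a correction, and pass the correction through a high-order filter to attain the minimax squared-error rate for a single $M_\mu$. Our estimator can be viewed as replacing that filter by a one-sided plain average, which telescopes to two terms.

### 2.3. New results

In Section 3.3 we define a deterministic, label-invariant, linear-time estimator $H'^n$ that needs no knowledge of $p$ or $\mathcal X$.

**Theorem 1** *For every distribution and every $n\ge2$, with probability $\ge1-1/n$,*

$$D(M^n\|H'^n)=\mathcal O\left(\frac{\log^4n}{n}\sum_{\mu=1}^n\sqrt{\Phi_\mu}\right)=\widetilde{\mathcal O}\left(\frac1{n^{1/2}}\right)\quad\text{and}\quad\|H'^n-M^n\|_1=\widetilde{\mathcal O}\left(\frac1{n^{1/4}}\right).$$

This is the full guarantee of Theorem 2 in Acharya et al. (2013), with the same sampling model, rates, confidence, and running time. Changing the estimator is part of the simplification, and we do not reanalyze theirs. The new proof needs no intermediate estimator, kernel design, ratio estimate, or separate bound on the normalizing constant.

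For completeness we also prove that the rates are optimal. This result is not used in proving Theorem 1.

**Theorem 2** *Let $n$ be sufficiently large and $|\mathcal X|\ge\sqrt n$. For every estimator $\widehat M^n$, label-invariant or not, there is a distribution under which, with probability $\ge1-1/n$,*

$$\|\widehat M^n-M^n\|_1=\Omega\left(\frac1{n^{1/4}}\right)\quad\text{and}\quad D(M^n\|\widehat M^n)=\Omega\left(\frac1{n^{1/2}}\right).$$

## 3. Analysis of probability estimation

Section 3.1 recalls Poisson sampling. Sections 3.2 and 3.3 motivate and define the estimator, Sections 3.4 and 3.5 analyze it, and Section 3.6 addresses the lower bound. Throughout,

$$\lambda_x\overset{\text{def}}{=}np_x,\qquad m\overset{\text{def}}{=}\mu+1,\qquad L\overset{\text{def}}{=}\lceil8\log n\rceil\ge6 .$$

### 3.1. Poisson sampling

Like Acharya et al. (2013), we make the multiplicities independent by randomizing the sample size.

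**Fact 3 (Mitzenmacher and Upfal, 2005)** *With $\mathrm{Poi}(n)$ samples, the multiplicities $\mu_x\sim\mathrm{Poi}(\lambda_x)$ are independent. An event of probability $\le\delta$ in this model has probability $\le e\sqrt n\,\delta$ with exactly $n$ samples.*

The second statement follows by conditioning on the sample size being $n$, which has probability $\ge1/(e\sqrt n)$.

### 3.2. Limitations of Good-Turing and empirical estimators

This subsection is only motivation, and it ignores logarithms. Call $n(\widehat M_\mu-M_\mu)^2/\widehat M_\mu$ the *cost* of multiplicity $\mu$. Since $\sum_\mu\sqrt{\Phi_\mu}$ is at most about $\sqrt n$, a cost of $\sqrt{\Phi_\mu}$ suffices. The empirical estimator may cost $\Phi_\mu$ because of its bias. Good-Turing,

$$G_\mu=\frac mn\big(\Phi_\mu+(\Phi_{\mu+1}-\Phi_\mu)\big),$$

may cost $m$ because the slope $\Phi_{\mu+1}-\Phi_\mu$ is noisy.

We therefore measure the slope over a longer step, as $(\Phi_{\mu+r}-\Phi_\mu)/r$. This divides the noise by $r$ and introduces a bias of about $r/n$ per symbol. The cost becomes

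$$\frac m{r^2}+\frac{r^2\Phi_\mu}{m},$$

and balancing the two terms gives the required $\sqrt{\Phi_\mu}$.

### 3.3. Proposed estimator

If $\Phi_\mu=0$, then $M_\mu=0$ and we set $H_\mu=0$. For all other $\mu$, including $\mu=0$, let

$$H_\mu\overset{\text{def}}{=}\frac mn\cdot\frac{(r-1)\Phi_\mu+\Phi_{\mu+r}+1}{r},\qquad\text{where}\quad r=\left\lceil\frac{\sqrt{m/L}}{\Phi_\mu^{1/4}}\right\rceil. \tag{1}$$

The normalized estimator is $H'_\mu\overset{\text{def}}{=}H_\mu/N$, where $N\overset{\text{def}}{=}\sum_\mu H_\mu$. Once the $\Phi_\mu$ are tabulated, each entry takes a constant number of arithmetic operations. When $r=1$, Equation (1) is the add-one Good-Turing rule used by Orlitsky and Suresh (2015).

### 3.4. Linearization and concentration

Call a pair of integers $(\mu,r)$ *admissible* if $0\le\mu\le n$ and $1\le r\le\lceil\sqrt{m/L}\rceil$. Every pair used in (1) is admissible. Call a symbol $x$ *near* $\mu$ if

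$$|\sqrt{\lambda_x}-\sqrt m|\le2\sqrt L .$$

Neither notion depends on the sample. For an admissible pair, which we suppress in the notation, let

$$R_x\overset{\text{def}}{=}\prod_{j=0}^{r-1}\frac{\lambda_x}{m+j},\qquad W\overset{\text{def}}{=}\sum_xR_x\mathbb 1_x^\mu,$$

and let $b$ be the least number $\ge1$ such that $R_x\le b$ for all $x$ near $\mu$. Under Poisson sampling,

$$\mathbb E[R_x\mathbb 1_x^\mu]=\mathbb E[\mathbb 1_x^{\mu+r}]. \tag{2}$$

This is the identity behind the higher-moment formulas of Good (1953).

The sum $W$ links the unknown $M_\mu$ to the observed $\Phi_{\mu+r}$. For $r=1$ we have $\lambda_x=mR_x$, and hence $nM_\mu=mW$. The first lemma, proved in Appendix B.1, shows that for longer steps $\lambda_x$ is still almost affine in $R_x$.

**Lemma 4 (Linearization)** *If $(\mu,r)$ is admissible, $r\ge2$, and $x$ is near $\mu$, then*

$$R_x=\mathcal O(1)\qquad\text{and}\qquad\lambda_x=m\cdot\frac{r-1+R_x}{r}+\mathcal O(rL).$$

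By (2), $W$ and $\Phi_{\mu+r}$ have the same Poisson mean. The second lemma, proved in Appendix B.2, shows that they are close to each other. It covers all admissible pairs at once, so $r$ may depend on the sample.

**Lemma 5 (Concentration)** *With exactly $n$ samples, with probability $\ge1-1/n$, the following hold for all admissible $(\mu,r)$:*

*(i) every symbol of multiplicity $\mu$ or $\mu+r$ is near $\mu$;*

*(ii) $|\sqrt W-\sqrt{\Phi_{\mu+r}}|\le2\sqrt{bL}$.*

The rest of the argument is deterministic. In Appendix B.3 we substitute the two lemmas into (1) and obtain the cost anticipated in Section 3.2.

**Lemma 6** *On the event of Lemma 5, every $\mu$ with $\Phi_\mu\ge1$ satisfies*

$$\frac{n(H_\mu-M_\mu)^2}{H_\mu}=\mathcal O\left(L^4\sqrt{\Phi_\mu}\right).$$

### 3.5. Proof of Theorem 1

As in Acharya et al. (2013), we bound the divergence by a chi-squared sum and finish with Cauchy-Schwarz. Sum over the $\mu$ with $\Phi_\mu\ge1$. On this set $H_\mu>0$, $\sum M_\mu=1$, and $\sum H_\mu=N$. Applying $\log t\le t-1$ twice,

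$$D(M^n\|H'^n)=\sum_\mu M_\mu\log\frac{M_\mu}{H_\mu}+\log N\le\sum_\mu\frac{M_\mu^2}{H_\mu}-2+N=\sum_\mu\frac{(H_\mu-M_\mu)^2}{H_\mu}.$$

Lemmas 5 and 6 now give the first bound of the theorem. The term $\mu=0$ is absorbed because $\sum_{\mu\ge1}\sqrt{\Phi_\mu}\ge1$. Next,

$$\sum_{\mu=1}^n\sqrt{\Phi_\mu}\le\sqrt{\sum_{\mu=1}^n\mu\Phi_\mu\cdot\sum_{\mu=1}^n\frac1\mu}\le\sqrt{n(1+\log n)}.$$

Hence the divergence is $\mathcal O(n^{-1/2}\log^{4.5}n)$, and Pinsker's inequality gives the $\ell_1$ bound. ■

The rate also holds in expectation, as needed for prediction. Indeed, every nonzero $H_\mu$ lies in $[1/n,(n+1)^2/n]$, so the divergence never exceeds $3\log(n+1)$.

### 3.6. Lower bounds on estimation

Following the idea sketched by Acharya et al. (2013), we take about $\sqrt n$ symbols whose multiplicities are often distinct, and perturb each probability by about $n^{-3/4}$. We use independent random signs, as in Assouad (1983). The sample cannot determine these signs accurately, and the resulting errors add up to about $n^{-1/4}$. Appendix B.4 gives the complete proof of Theorem 2.

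## References

J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh. Optimal probability estimation with applications to prediction and classification. In *COLT*, pages 764–796, 2013.

P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris, Série I*, 296:1021–1024, 1983.

E. Drukh and Y. Mansour. Concentration bounds for unigrams language model. In *COLT*, 2004.

I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40(3-4):237–264, 1953.

Y. Han, J. Niles-Weed, Y. Shen, and Y. Wu. Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.

Y. Hao and A. Orlitsky. Doubly-competitive distribution estimation. In *ICML*, pages 2614–2623, 2019.

D. A. McAllester and R. E. Schapire. On the convergence rate of Good-Turing estimators. In *COLT*, 2000.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.

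M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

A. Orlitsky and A. T. Suresh. Competitive distribution estimation: Why is Good-Turing good. In *NIPS*, pages 2143–2151, 2015. See also arXiv:1503.07940.

J. Yi and L. You. The price of similarity in Good-Turing estimation. arXiv:2611.38912, 2026.

## Appendix A. Useful facts

We use the Chernoff bound in a standard square-root form, whose deviation does not involve the mean.

**Fact 7 (Chernoff bound)** *Let $S$ have finite mean $\nu$, and be either Poisson or a countable sum of independent $[0,1]$-valued variables. Then*

$$\Pr\left(|\sqrt S-\sqrt\nu|>\sqrt L\right)\le2e^{-L}.$$

**Proof** We may assume $\nu>0$. In both cases $\mathbb E[e^{tS}]\le\exp(\nu(e^t-1))$ for all real $t$. Given $y>0$, choose $e^t=\sqrt{y/\nu}$. Markov's inequality bounds $\Pr(S\ge y)$ when $y\ge\nu$, and $\Pr(S\le y)$ when $y\le\nu$, by

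$$\exp\big(\nu(e^t-1)-ty\big)\le\exp\big(\nu(e^t-1)+y(e^{-t}-1)\big)=e^{-(\sqrt y-\sqrt\nu)^2}.$$

Take $\sqrt y=\sqrt\nu\pm\sqrt L$. The lower tail is empty if $\nu\le L$. ■

The next fact is needed only for the lower bound.

**Fact 8 (McDiarmid, 1989)** *If $Z$ is a function of $k$ independent variables, and changing any one of them changes $Z$ by at most $1$, then $\Pr(Z\le\mathbb E[Z]-u)\le e^{-2u^2/k}$ for all $u\ge0$.*

## Appendix B. Proofs of results in Section 3

### B.1. Proof of Lemma 4

Since $2\le r\le\lceil\sqrt{m/L}\rceil$, we have $m>L$ and $r\le2\sqrt{m/L}$. Nearness then gives $\lambda_x\le9m$ and $|\lambda_x-m|\le8\sqrt{mL}$. Write $R_x=\prod_{j=0}^{r-1}(1+\epsilon_j)$, where $\epsilon_j=\frac{\lambda_x}{m+j}-1$. Then

$$|\epsilon_0|\le8\sqrt{\frac Lm}\qquad\text{and}\qquad|\epsilon_j-\epsilon_0|=\frac{\lambda_x\,j}{m(m+j)}\le\frac{9r}m\le9\sqrt{\frac Lm}.$$

Hence $s\overset{\text{def}}{=}\sum_j|\epsilon_j|=\mathcal O(r\sqrt{L/m})=\mathcal O(1)$, and $R_x\le e^s=\mathcal O(1)$.

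When the product is expanded, the terms of degree at least two have total absolute value at most $e^s-1-s=\mathcal O(s^2)$. Therefore

$$R_x=1+\sum_j\epsilon_j+\mathcal O(s^2)=1+r\cdot\frac{\lambda_x-m}{m}+\mathcal O\left(\frac{r^2L}m\right).$$

Multiplying by $m/r$ and rearranging proves the lemma. ■

### B.2. Proof of Lemma 5

We work under Poisson sampling, and first show that for every $x$,

$$\Pr\left(|\sqrt{\mu_x}-\sqrt{\lambda_x}|>\sqrt L\right)\le2\lambda_xe^{-L}.$$

For $\lambda_x\ge1$, this follows from Fact 7. For $\lambda_x<1$, the event requires $\mu_x\ge L$. That has probability at most $\mathbb E\binom{\mu_x}{L}=\lambda_x^L/L!\le\lambda_xe^{-L}$, since $L\ge6$. Summing over $x$, except with probability $2ne^{-L}$, every symbol satisfies $|\sqrt{\mu_x}-\sqrt{\lambda_x}|\le\sqrt L$.

This implies (i). Indeed, if $\mu_x\in\{\mu,\mu+r\}$, then $|\mu_x-m|\le\max(1,r-1)\le\sqrt m$, so $|\sqrt{\mu_x}-\sqrt m|\le1\le\sqrt L$.

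Now fix an admissible pair and consider

$$\sum_{x\text{ near }\mu}R_x\mathbb 1_x^\mu\qquad\text{and}\qquad\sum_{x\text{ near }\mu}\mathbb 1_x^{\mu+r}.$$

Each is a sum of independent variables in $[0,b]$, and by (2) they have a common mean $\nu\le n$. Apply Fact 7 to each sum divided by $b$. Except with probability $4e^{-L}$, the square roots of both sums lie within $\sqrt{bL}$ of $\sqrt\nu$. When (i) holds, the sums equal $W$ and $\Phi_{\mu+r}$, which gives (ii).

There are at most $n(n+1)$ admissible pairs, so the total failure probability is at most $(2n+4n(n+1))e^{-L}\le7n^{-6}$. By Fact 3, with exactly $n\ge2$ samples it is at most $7e\,n^{-5.5}\le1/n$. ■

### B.3. Proof of Lemma 6

Let $r$ be as in (1), and let $V=\Phi_{\mu+r}+1$. By Lemma 5(ii), $d\overset{\text{def}}{=}|\sqrt V-\sqrt W|\le3\sqrt{bL}$. Since $|V-W|=d\big(2\sqrt{\min(V,W)}+d\big)$,

$$(V-W)^2=\mathcal O\big(b^2L^2(\min(V,W)+1)\big). \tag{3}$$

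*Case $r=1$.* Here $nH_\mu=mV$ and $nM_\mu=mW$. Nearness gives $b\le2+8L/m$, and the choice of $r$ gives $m\le L\sqrt{\Phi_\mu}$. By (3) and $V\ge1$,

$$\frac{n(H_\mu-M_\mu)^2}{H_\mu}=\frac{m(V-W)^2}{V}=\mathcal O(mb^2L^2)=\mathcal O\big((m+L^2)L^2\big)=\mathcal O\left(L^4\sqrt{\Phi_\mu}\right).$$

*Case $r\ge2$.* Here $\mu\ge1$ and $r^2=\Theta\big(m/(L\sqrt{\Phi_\mu})\big)$. By Lemma 5(i), Lemma 4 applies to all $\Phi_\mu$ symbols of multiplicity $\mu$. Summing it over them and comparing with (1),

$$n(H_\mu-M_\mu)=\frac mr(V-W)+\mathcal O(rL\Phi_\mu).$$

Lemma 4 also gives $b=\mathcal O(1)$ and $W=\mathcal O(\Phi_\mu)$, so $(V-W)^2=\mathcal O(L^2\Phi_\mu)$ by (3). Finally, (1) gives $nH_\mu\ge m\Phi_\mu/2$. Hence

$$\frac{n(H_\mu-M_\mu)^2}{H_\mu}=\mathcal O\left(L^2\left(\frac m{r^2}+\frac{r^2\Phi_\mu}m\right)\right)=\mathcal O\left(L^3\sqrt{\Phi_\mu}\right).\qquad■$$

### B.4. Proof of Theorem 2

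Let $k=\lfloor\sqrt n/2\rfloor$ and $\Delta=\sqrt k/20$, and assume $k\ge30$. For $\sigma\in\{\pm1\}^k$, define distributions $q$ and $p^\sigma$ over $\{0,\ldots,k\}$ by

$$q_i=\frac{k+i}n,\qquad p_i^\sigma=q_i+\frac{\sigma_i\Delta}n\qquad(1\le i\le k),$$

with the remaining mass on symbol $0$. Then $q_0\ge1/2$ and $|p_0^\sigma-q_0|\le k\Delta/n\le1/4$, so

$$\chi^2\overset{\text{def}}{=}\sum_{i=0}^k\frac{(p_i^\sigma-q_i)^2}{q_i}\le\frac{\Delta^2}n+\frac{2k^2\Delta^2}{n^2}\le\frac{k}{200n}.$$

Let $Q$ and $P_\sigma$ be the laws of $n$ samples from $q$ and $p^\sigma$. By Cauchy-Schwarz, every set $A$ of samples satisfies

$$P_\sigma(A)^2\le(1+\chi^2)^nQ(A)\le e^{k/200}Q(A). \tag{4}$$

*Many multiplicities are distinct.* Let $J$ be the number of distinct multiplicities among symbols $1,\ldots,k$, and consider Poisson sampling from $q$. For each $\mu$, the function $\lambda\mapsto e^{-\lambda}\lambda^\mu/\mu!$ is unimodal, has integral $1$, and is at most $1/e$ for $\lambda\ge1$. Comparing a sum with an integral gives $\sum_{i=1}^k\Pr(\mu_i=\mu)\le1+1/e$.

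The expected number of pairs $1\le i<j\le k$ with $\mu_i=\mu_j$ is therefore at most $k(1+1/e)/2\le0.7k$. Since $J$ is at least $k$ minus the number of such pairs, $\mathbb E[J]\ge0.3k$. By Facts 8 and 3,

$$Q(J\le k/5)\le e\sqrt n\,e^{-k/50}.$$

*Distinct multiplicities give independent errors.* Fix a sample with $J>k/5$, which also fixes $\widehat M^n$. Choose $\sigma$ uniformly, and let $M_\mu^\sigma=\sum_ip_i^\sigma\mathbb 1_i^\mu$. Among the $J$ multiplicities, some $t\ge J-1\ge k/6$ differ from that of symbol $0$.

The corresponding $M_\mu^\sigma$ depend on disjoint nonempty sets of signs, and flipping one such sign moves its $M^\sigma_\mu$ by $2\Delta/n$. The $t$ events $|\widehat M_\mu-M_\mu^\sigma|\ge\Delta/n$ are thus independent, and each has probability $\ge1/2$. By Fact 8, at least $t/4\ge k/24$ of them occur, except with probability $e^{-t/8}\le e^{-k/50}$.

*Change of measure.* Let $A_\sigma$ be the set of samples with $\sum_\mu|\widehat M_\mu-M_\mu^\sigma|<k\Delta/(24n)$. By the last two steps, the average of $Q(A_\sigma)$ over $\sigma$ is at most $(e\sqrt n+1)e^{-k/50}$. By (4), for large $n$ some $\sigma$ satisfies

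$$P_\sigma(A_\sigma)^2\le(e\sqrt n+1)e^{-3k/200}\le n^{-2}.$$

Since $k\Delta/(24n)=\Omega(n^{-1/4})$, this proves the $\ell_1$ bound for $p^\sigma$. Pinsker's inequality gives the KL bound. ■
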